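\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Sharp comparison of subgeometric convergence rates\\
for a Markov chain and its adjoint}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.8em}
\setlength{\parindent}{0pt}

\begin{abstract}
We determine how much more slowly the adjoint of a Markov kernel can converge than the kernel itself, measuring convergence in $\mathrm L^2$ uniformly over bounded functions. If the two rates are asymptotic to $cn^{-a}$ and $c^*n^{-a}$, then $c^*/c$ lies between the binomial coefficient $\binom{2a+1}{a}$ and its reciprocal, and every such ratio occurs. A convergence bound which is concave on a log--log plot passes to the adjoint after slowing time by a factor $4$, and $4$ is optimal. For arbitrary rates no constant suffices: the worst-case slowdown at accuracy $\eps$ is $\log_2\log_2(1/\eps)+O(1)$ along a sequence $\eps\to0$, when the adjoint is allowed accuracy $2\eps$. The same laws govern the choice of scan order in three-component Metropolis-within-Gibbs samplers with reversible updates. They remain sharp there if the updates are not required to be positive.
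\end{abstract}

\section{Introduction}

\subsection{Motivation}
A deterministic-scan Metropolis-within-Gibbs (MwG) sampler is a product of reversible kernels, and running the scan backwards produces its adjoint. Gao, Roberts and Wang \cite{GRW} exploit this in their analysis of two-component samplers without a spectral gap. A key step is a lemma which turns a weak Poincar\'e inequality (WPI) for $TT^*$ into one for $T^*T$. They interpret it as saying that a kernel and its adjoint converge alike up to a constant \cite[Remark 3.5]{GRW}, and they conclude that the order of two updates is immaterial \cite[Remark 3.10]{GRW}.

What that lemma transfers is an upper bound of a particular kind. A nonreversible kernel can converge quickly and satisfy no WPI at all \cite[Section 3.2]{ALPW23}. It is therefore natural to ask how far the comparison extends to the \emph{actual} rate
\begin{equation}\label{eq:gamma}
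\gamma_T(n):=\sup_{0\le f\le 1}\Var_\mu(T^nf),
\end{equation}
which is the quantity that WPIs are designed to bound. Is $T^*$ always within a constant factor of $T$? If so, which constant? What follows for samplers with more than two components?

\subsection{Main result and structure}
Our main result, Theorem~\ref{thm:main}, concerns polynomial rates. For $a,c,c^*>0$, there is a Markov kernel with $\gamma_T(n)\sim cn^{-a}$ and $\gamma_{T^*}(n)\sim c^*n^{-a}$ if and only if
\[
\binom{2a+1}{a}^{-1}\le \frac{c^*}{c}\le\binom{2a+1}{a}.
\]
The extreme ratio is $3$ for rate $n^{-1}$ and $10$ for rate $n^{-2}$. No WPI, drift condition or irreducibility is assumed. The proof shows that the correlations of \emph{any} polynomially convergent chain are, to leading order, the probabilities that a skeleton chain stays in a rare set. This leads to a variational problem over sojourn times, whose solution is realized by an explicit chain.

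We then treat other rates (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). If $\gamma_T\le\psi$ and $\log\psi$ is concave in $\log t$, then $\gamma_{T^*}(t)\le\psi(t/4)$, and $4$ cannot be lowered. We also find the optimal factor for each stretched exponential rate. Without regularity, $T^*$ reaches accuracy $2\eps$ within $\lceil\log_2\log_2(1/\eps)\rceil$ times the number of steps that $T$ needs for accuracy $\eps$. One chain attains this factor up to an additive constant along a sequence $\eps\to0$, although both $T^*T$ and $TT^*$ satisfy WPIs. So the constant-factor comparison of \cite{GRW} does not extend to actual rates in general, even under its own hypothesis. Theorem~\ref{thm:range} describes, up to constants, all pairs $(\gamma_T,\gamma_{T^*})$ of positive rates tending to zero.

Finally, any irreducible positive recurrent kernel on a countable space can be simulated by a three-component MwG sampler with reversible, nonpositive updates, in such a way that the reversed scan simulates the adjoint (Theorem~\ref{thm:universal}). The laws above are thus the exact cost of changing the scan order with three reversible updates. With four, no comparison is possible.

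Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:comparison} proves the upper bounds. Section~\ref{sec:tensor} shows that polynomial rates add exactly under tensor products. The extremal chains are in Section~\ref{sec:example}, and the application to samplers is in Section~\ref{sec:mwg}. Longer verifications are in Appendix~\ref{app}.

\subsection{Related work}
WPIs were introduced in \cite{RW} and developed in discrete time in \cite{ALPW22,ALPW23}. Besides \cite{GRW}, the closest work is that of Cattiaux and Guillin \cite[Proposition 3.4]{CG}, who compare variance decay with strong mixing; see also \cite[Section 4.1]{CCG}. Our Lemma~\ref{lem:basic} is their argument. For nonreversible processes their bound takes a square root of the rate, and so gives only $\gamma_{T^*}(n)=O(n^{-a/2})$ from $\gamma_T(n)=O(n^{-a})$. We remove this loss by an iteration in the spirit of Coulhon's extrapolation argument \cite{Coulhon}. That step is short. The main contributions are the binomial bound, which the iteration does not reach, and the matching constructions. We have not found these in the literature.

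The age chain of a renewal process, or winning streak, is the classical example of a chain whose worst-case mixing differs from that of its reversal \cite{LW,LP}. Our extremal chain is a many-particle version of it. Iterated logarithms produced by doubly exponential scales appear in the work of Kozma \cite{Kozma} and Hermon \cite{Hermon} on a different question, the uniform mixing of reversible chains. Tensorization bounds for WPIs are given in \cite{BCR} and \cite[Theorem 4.1]{GRW}.

The effect of scan order on Gibbs samplers is studied in \cite{He}. Kwon, Jones and Qin \cite{KJQ} compare spectral gaps of component-wise samplers whose conditional kernels contract uniformly. Our sampler combines the cycle decomposition of a Markov chain \cite{Kalpazidou} with the factorization of a rotation into two reflections, familiar from lifted chains \cite{DHN}.

\section{Preliminaries}\label{sec:prelim}

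\subsection{Markov chain theory}
Throughout, $T$ is a Markov kernel on a standard Borel space $\mathsf E$ with a given invariant probability measure $\mu$. We write $(X_k)_{k\in\mathbb Z}$ for the stationary chain. The $\mathrm L^2(\mu)$-adjoint $T^*$ is the kernel of the reversed chain. The number $\gamma_T(n)$ in \eqref{eq:gamma} is the best constant in
$\|T^nf\|_\mu^2\le\gamma_T(n)\|f\|^2_{\mathrm{osc}}$ for centred $f$, where $\|f\|_{\mathrm{osc}}=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Define also
\[
\alpha_T(n):=\sup_{0\le f,h\le1}\Cov\big(h(X_0),f(X_n)\big),\qquad
\tau_T(\eps):=\inf\{n\ge0:\gamma_T(n)\le\eps\}.
\]
Here $\alpha_T=\alpha_{T^*}$ is the strong mixing coefficient. Both $\gamma_T$ and $\alpha_T$ are at most $1/4$. Both are nonincreasing, as one sees by replacing $f$ with $Tf$. For real $t\ge0$ we put $\gamma_T(t)=\gamma_T(\lfloor t\rfloor)$ and $\alpha_T(t)=\alpha_T(\lfloor t\rfloor)$.

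\begin{lemma}\label{lem:basic}
For all $s,t\ge0$,
\begin{equation}\label{eq:basic}
\max\{\gamma_T(s+t),\gamma_{T^*}(s+t)\}\le\alpha_T(s+t)\le\sqrt{\gamma_T(s)\,\gamma_{T^*}(t)}.
\end{equation}
If $0\le f\le1$, then $\mu(|T^nf-\mu(f)|)\le2\alpha_T(n)$, and likewise with $T^*$ in place of $T$.
\end{lemma}
\begin{proof}
By monotonicity it is enough to consider integer times. The first inequality follows from $\Var_\mu(T^nf)=\Cov(T^nf(X_0),f(X_n))$. For the second, apply Cauchy--Schwarz to $\Cov(h(X_0),f(X_{s+t}))=\Cov_\mu(T^{*t}h,T^sf)$. Lastly, $\mu(|T^nf-\mu(f)|)=2\,\Cov(h(X_0),f(X_n))$ for $h=\one_{\{T^nf>\mu(f)\}}$.
\end{proof}

A kernel on a countable space with $\mu>0$ everywhere and $\gamma_T(n)\to0$ is irreducible, since $T^n(x,y)\to\mu(y)$. This applies to all the examples of Section~\ref{sec:example}.

\subsection{Weak Poincar\'e inequalities}
A $\mu$-reversible kernel $Q$, with Dirichlet form $\mathcal E(Q,f)=\langle(I-Q)f,f\rangle_\mu$, satisfies a WPI if there is a function $\beta$ decreasing to $0$ such that
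\[
\Var_\mu(f)\le s\,\mathcal E(Q,f)+\beta(s)\|f\|_{\mathrm{osc}}^2\qquad\text{for all $s>0$ and bounded $f$.}
\]
Put $K^*(v)=\sup_{s>0}(v-\beta(s))/s$ and $F(\eps)=\int_\eps^{1/4}\mathrm dv/K^*(v)$. A WPI for $T^*T$ gives $\tau_T(\eps)\le\lceil F(\eps)\rceil$ \cite[Theorem 8]{ALPW22}. By \cite[Lemma 3.5]{GRW}, it also gives a WPI for $TT^*$ with $K^*(v/2)$ in place of $K^*(v)$. Hence
\begin{equation}\label{eq:GRW}
\tau_{T^*}(2\eps)\le\lceil2F(\eps)\rceil,\qquad 0<\eps\le1/8.
\end{equation}
These facts are used only for interpretation, in Remark~\ref{rmk:WPI}.

\subsection{Deterministic-scan samplers}
A \emph{$d$-component MwG sampler} consists of a probability measure $\Pi$ on a product of $d$ Polish spaces and $\Pi$-reversible kernels $H_1,\dots,H_d$, where $H_i$ changes only the $i$th coordinate. We write $G_i$ when the update is an exact draw from the full conditional. A \emph{scan} is the product of the $d$ kernels in some order, the leftmost acting first on the state. We do not assume that the $H_i$ are positive operators.

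\section{Comparison results for a kernel and its adjoint}\label{sec:comparison}

For $a>0$ let
\[
\kappa_a:=\binom{2a+1}{a}=\frac{\Gamma(2a+2)}{\Gamma(a+1)\Gamma(a+2)}>1.
\]

\begin{theorem}\label{thm:main}
Let $a,c,c^*\in(0,\infty)$. There exists a Markov kernel $T$ with
\[
\gamma_T(n)\sim c\,n^{-a}\quad\text{and}\quad\gamma_{T^*}(n)\sim c^*n^{-a}
\]
if and only if $\kappa_a^{-1}\le c^*/c\le\kappa_a$. In that case $T$ can be taken irreducible on a countable space.
\end{theorem}

We prove necessity in this section, in three steps:
\begin{enumerate}
\item show that $\alpha_T$ has the same polynomial order as $\gamma_T$ (Theorem~\ref{thm:upper});
\item express $\alpha_T$ through sojourns in one rare set (Lemma~\ref{lem:trap});
\item bound $\gamma_T$ from below by predicting the rest of a sojourn from its current length (Proposition~\ref{prop:linear}).
\end{enumerate}
Sufficiency is proved in Section~\ref{sec:example}.

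\subsection{General rates}
For $0<\theta<1$ let
\[
\rho_\theta:=\big(2^{1/(1-\theta)}-1\big)^{(1-\theta)/\theta}.
\]
Thus $\rho_{1/2}=3$, while $\rho_\theta\to4$ as $\theta\to0$ and $\rho_\theta\to2$ as $\theta\to1$. With $z=2^{-1/(1-\theta)}$ we have
\begin{equation}\label{eq:z}
z^\theta=2z,\qquad\rho_\theta^{\,\theta}=2(1-z)^{1-\theta}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $T$ be any $\mu$-invariant Markov kernel.
\begin{enumerate}
\item[(i)] Let $\psi:(0,\infty)\to(0,\infty)$ be such that $x\mapsto\log\psi(e^x)$ is concave. If $\gamma_T(t)\le\psi(t)$ for all $t>0$, then $\gamma_{T^*}(t)\le\alpha_T(t)\le\psi(t/4)$ for all $t>0$.
\item[(ii)] For $\psi(t)=C\exp(-bt^\theta)$ with $b>0$ and $0<\theta<1$, the factor $4$ can be replaced by $\rho_\theta$.
\item[(iii)] For $0<\eps<1/4$, we have $\tau_{T^*}(2\eps)\le\lceil\log_2\log_2(1/\eps)\rceil\,\tau_T(\eps)$.
\end{enumerate}
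\end{theorem}
\begin{proof}
By \eqref{eq:basic}, $\alpha_T(s+t)\le\sqrt{\gamma_T(s)\alpha_T(t)}$. Iterating this and using $\alpha_T\le1$ at the last step gives
\begin{equation}\label{eq:iterate}
\gamma_{T^*}(t)\le\alpha_T(t)\le\prod_{k=1}^N\gamma_T(t_k)^{2^{-k}}\qquad\text{whenever }t_1+\dots+t_N\le t.
\end{equation}

(i) Take $t_k=2^{-k}t$. A supporting line at $\log(t/4)$ gives $\log\psi(t_k)\le\log\psi(t/4)+D(k-2)$ for some $D\in\mathbb R$ not depending on $k$. Let $N\to\infty$, and note that $\sum_{k\ge1}2^{-k}(k-2)=0$.

(ii) Take $t_k=t(1-z)z^{k-1}$. By \eqref{eq:z}, $\sum_{k\ge1}2^{-k}t_k^\theta=\frac12(1-z)^{\theta-1}t^\theta=(t/\rho_\theta)^\theta$.

(iii) Take $N=\lceil\log_2\log_2(1/\eps)\rceil$ and every $t_k=\tau_T(\eps)$, which we may assume finite. The product is then at most $\eps^{1-2^{-N}}\le2\eps$.
\end{proof}

Part (i) covers $Ct^{-a}$ and $C\exp(-b\log^2(1+t))$, the two types of subgeometric bound that arise in the examples of \cite{GRW}.

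\subsection{Polynomial rates}
The next lemma will be applied to a high power $S=T^r$. What matters is that its errors are of smaller order than $\alpha_S(1)$.

\begin{lemma}\label{lem:trap}
Let $(X_k)$ be a stationary chain with kernel $S$. Let $\eps=\alpha_S(1)>0$ and let $N\ge1$ be an integer. There is a set $B$ with $\mu(B)\le(N+1)^2\eps^{3/5}$ such that $s_k:=\Prob(X_0,\dots,X_k\in B)$ satisfies
\[
\alpha_S(k+2)-3\eps^{6/5}\le s_k\le\alpha_S(k)+\mu(B)^2,\qquad0\le k\le N.
\]
\end{lemma}
\begin{proof}
The upper bound holds for every $B$, because $s_k\le\Prob(X_0\in B,X_k\in B)$.

Put $\eta=\eps^{1/5}$. For each $0\le k\le N$ choose $[0,1]$-valued $f_k,h_k$ with
\[
\Cov\big(h_k(X_{-1}),f_k(X_{k+1})\big)\ge\alpha_S(k+2)-\eta\eps,
\]
and set
\[
B=\bigcup_{k=0}^N\ \bigcup_{j=1}^{k+1}\big\{|S^jf_k-\mu(f_k)|>\eta\big\}.
\]
The union has at most $(N+1)^2$ terms. By Chebyshev's inequality each has measure at most $\gamma_S(1)/\eta^2\le\eps^{3/5}$.

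Fix $k$. Let $\tilde h=S^*h_k-\mu(h_k)$, so that $|\tilde h|\le1$ and, by Lemma~\ref{lem:basic}, $\mu(|\tilde h|)\le2\eps$. The process
\[
M_j=S^{k+1-j}f_k(X_j)-\mu(f_k),\qquad0\le j\le k,
\]
is a martingale bounded by $1$. Let $\sigma$ be the first $j\in\{0,\dots,k\}$ with $X_j\notin B$, and let $\sigma=k$ if there is none. In the first case $|M_\sigma|\le\eta$. The second case has probability $s_k$. By the Markov property and optional stopping,
\[
\Cov\big(h_k(X_{-1}),f_k(X_{k+1})\big)=\E[\tilde h(X_0)M_0]=\E[\tilde h(X_0)M_\sigma]\le s_k+2\eta\eps.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:linear}
Let $S$ be any $\mu$-invariant kernel, let $m,J\ge1$ be integers, and let $0=\lambda_0\le\lambda_1\le\dots\le\lambda_J\le1$. With $C=6+2(J+m+1)^4$,
\[
\gamma_S(m)\ge\sum_{j=1}^J\Big[2(\lambda_j-\lambda_{j-1})\,\alpha_S(j+m+2)-(\lambda_j^2-\lambda_{j-1}^2)\,\alpha_S(j)\Big]-C\alpha_S(1)^{6/5}.
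\]
\end{proposition}
\begin{proof}
We may assume $\alpha_S(1)>0$. Take $B$ from Lemma~\ref{lem:trap} with $N=J+m$, and let $E_j=\{X_{-j},\dots,X_0\in B\}$. These events decrease in $j$. Therefore
\[
W:=\sum_{j=1}^J(\lambda_j-\lambda_{j-1})\one_{E_j}\quad\text{satisfies}\quad W^2=\sum_{j=1}^J(\lambda_j^2-\lambda_{j-1}^2)\one_{E_j}.
\]
Let $\Phi=S^m\one_B(X_0)$. The Markov property gives $\E[\one_{E_j}\Phi]=\Prob(E_j,\,X_m\in B)\ge s_{j+m}$. Since $\Phi^2\ge2W\Phi-W^2$,
\[
\gamma_S(m)+\mu(B)^2\ge\E[\Phi^2]\ge\sum_{j=1}^J\Big[2(\lambda_j-\lambda_{j-1})s_{j+m}-(\lambda_j^2-\lambda_{j-1}^2)s_j\Big].
\]
Now insert the bounds of Lemma~\ref{lem:trap}. The increments of $\lambda_j$, and those of $\lambda_j^2$, sum to at most $1$. So the total error is at most $6\alpha_S(1)^{6/5}+2\mu(B)^2$.
\end{proof}

\begin{theorem}\label{thm:binomial}
Let $a>0$ and suppose that $c:=\limsup_nn^a\gamma_T(n)<\infty$. Then
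\[
\limsup_{n\to\infty}n^a\gamma_{T^*}(n)\le4^ac,\qquad\liminf_{n\to\infty}n^a\gamma_{T^*}(n)\le\kappa_ac.
\]
\end{theorem}
\begin{proof}
Write $\alpha=\alpha_T$. Since $t^a\gamma_T(t)$ is bounded on $(0,\infty)$, so is $t^a\alpha(t)$, by Theorem~\ref{thm:upper}(i). Let $\Lambda=\limsup_tt^a\alpha(t)$. From $\alpha(t)\le\sqrt{\gamma_T(t/2)\alpha(t/2)}$ we get $\Lambda\le2^a\sqrt{c\Lambda}$, which proves the first claim.

For the second claim we average over scales. Let
\[
I(R)=\int_1^Rt^{a-1}\alpha(t)\dif t,\qquad L=\limsup_{R\to\infty}\frac{I(R)}{\log R},
\]
with $R$ running over the integers. Then $\liminf_nn^a\gamma_{T^*}(n)\le L<\infty$.

Fix an integer $k\ge1$. For $t\in[r,r+1]$, monotonicity and the bound $\alpha(t)=O(t^{-a})$ give
\[
(r+1)^{a-1}\alpha(k(r+1))-O(r^{-2})\le t^{a-1}\alpha(kt)\le r^{a-1}\alpha(kr)+O(r^{-2}).
\]
Summing over $r$ and changing variables,
\begin{equation}\label{eq:average}
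\sum_{r=1}^Rr^{a-1}\alpha(kr)=k^{-a}\int_k^{kR}t^{a-1}\alpha(t)\dif t+O(1)=k^{-a}I(R)+O(1).
\end{equation}

Fix $m$, $J$ and $(\lambda_j)$. Apply Proposition~\ref{prop:linear} to $S=T^r$, multiply by $r^{a-1}$, and sum over $r\le R$. The error terms stay bounded, since $\sum_rr^{a-1}r^{-6a/5}<\infty$. The left side is at most $(cm^{-a}+o(1))\log R$. Divide by $\log R$, use \eqref{eq:average}, and let $R\to\infty$ along a sequence realizing $L$. This yields
\[
c\ge L\sum_{j=1}^J\Big[2(\lambda_j-\lambda_{j-1})\Big(1+\frac{j+2}m\Big)^{-a}-(\lambda_j^2-\lambda_{j-1}^2)\Big(\frac jm\Big)^{-a}\Big].
\]
Choose $J=m^2$ and $\lambda_j=\lambda(j/m)$, where $\lambda(x)=\big(x/(1+x)\big)^{a+1}$. Comparing the $j$th term with an integral over $[(j-1)/m,j/m]$ shows that the sum is at least
\[
\int_0^m2\Big(1+x+\frac3m\Big)^{-a}\lambda'(x)\dif x-\int_0^m2x^{-a}\lambda(x)\lambda'(x)\dif x.
\]
Let $m\to\infty$ and substitute $y=x/(1+x)$. The limit is
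\[
2(a+1)\int_0^1\big[y^a(1-y)^a-y^{a+1}(1-y)^a\big]\dif y=2(a+1)\frac{\Gamma(a+1)\Gamma(a+2)}{\Gamma(2a+3)}=\frac1{\kappa_a}.
\]
Hence $L\le\kappa_ac$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} shows that $\kappa_a$ is optimal in the second inequality. We do not determine the optimal constant in the first, which allows $n^a\gamma_{T^*}(n)$ to oscillate. It lies between $\kappa_a$ and $4^a$, and $\kappa_a\sim2\cdot4^a/\sqrt{\pi a}$ as $a\to\infty$.
\end{remark}

\section{Tensor products}\label{sec:tensor}
Our examples are built from independent pieces. For random elements $\xi,\zeta$ of standard Borel spaces, write
\[
\mathcal V(\zeta\mid\xi)=\sup_{0\le f\le1}\Var\big(\E[f(\zeta)\mid\xi]\big).
\]
Thus $\gamma_T(n)=\mathcal V(X_n\mid X_0)$ and $\gamma_{T^*}(n)=\mathcal V(X_0\mid X_n)$.

\begin{lemma}\label{lem:pairs}
Let $(\xi_i,\zeta_i)$ be countably many independent pairs, and put $\xi=(\xi_i)$, $\zeta=(\zeta_i)$. Then
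\begin{equation}\label{eq:sum}
\sup_i\mathcal V(\zeta_i\mid\xi_i)\le\mathcal V(\zeta\mid\xi)\le\sum_i\mathcal V(\zeta_i\mid\xi_i).
\end{equation}
If $B_i$ are sets with $b:=\sum_i\Prob(\zeta_i\in B_i)<\infty$, and $\Phi_i=\Prob(\zeta_i\in B_i\mid\xi_i)$, then
\begin{equation}\label{eq:union}
\mathcal V(\zeta\mid\xi)\ge\sum_i\E[\Phi_i^2]-\tfrac32b^2.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality is immediate. Let $\Phi=\E[f(\zeta)\mid\xi]$ with $0\le f\le1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var(\Phi)\le\sum_i\E\,\Var(\Phi\mid\xi_j,\,j\ne i)$; it extends to countable families by martingale convergence. With $(\xi_j)_{j\ne i}$ fixed, $\Phi$ has the form $\E[f_i(\zeta_i)\mid\xi_i]$ for some $0\le f_i\le1$. This proves \eqref{eq:sum}.

Now let $f(\zeta)$ be the indicator that $\zeta_i\in B_i$ for some $i$. Then $\E\Phi\le b$ and
\[
\Phi^2\ge\sup_i\Phi_i^2\ge\sum_i\Phi_i^2-\sum_{i<j}\Phi_i\Phi_j.
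\]
For the last step, note that $\sum_i\Phi_i<\infty$ almost surely. If $\Phi_k$ is the largest term, then $\Phi_i^2\le\Phi_i\Phi_k$ for all $i\ne k$. By independence the double sum has mean at most $b^2/2$, and \eqref{eq:union} follows.
\end{proof}

In \cite[Theorem 4.1]{GRW}, the WPI functions of two positive reversible kernels are added to give a WPI for their product. For actual polynomial rates, addition is asymptotically exact and needs no reversibility.

\begin{theorem}\label{thm:tensor}
Suppose that $\gamma_{T_i}(n)\sim c_in^{-a}$ for $i=1,2$, where $a,c_1,c_2>0$. Then $\gamma_{T_1\otimes T_2}(n)\sim(c_1+c_2)n^{-a}$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:sum}. For the lower bound, fix $\eta\in(0,1)$ and let $r=\lceil n^{2/3}\rceil$. Choose $0\le f_i\le1$ so that $D_i=|T_i^{n+r}f_i-\mu_i(f_i)|$ satisfies $\mu_i(D_i^2)\ge(1-\eta)\gamma_{T_i}(n+r)$. Put
\[
B_i=\{|T_i^rf_i-\mu_i(f_i)|>\eta\}.
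\]
Then $\mu_i(B_i)\le\gamma_{T_i}(r)/\eta^2$, so $\mu_i(B_i)^2=o(n^{-a})$. Also $D_i\le T_i^n\one_{B_i}+\eta$, which implies $(T_i^n\one_{B_i})^2\ge D_i^2-2\eta D_i$. By Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper}(i), $\mu_i(D_i)\le2\alpha_{T_i}(n)\le Cn^{-a}$, with $C$ independent of $\eta$. Now \eqref{eq:union} gives
\[
\liminf_nn^a\gamma_{T_1\otimes T_2}(n)\ge(1-\eta)(c_1+c_2)-4C\eta,
\]
and we let $\eta\to0$.
\end{proof}

\section{Extremal example: an ageing population}\label{sec:example}
Let $p_0\ge p_1\ge\dots>0$ with $\sum_jp_j\le1/4$, and define
\[
\bar p(n)=\sum_{j\ge n}p_j,\qquad q(n)=\sum_{j\ge0}\frac{p_{j+n}^2}{p_j}.
\]
A state of the \emph{ageing chain} is a finite subset of $\{0,1,2,\dots\}$, the set of ages of the living particles. In one step, a particle of age $j$ reaches age $j+1$ with probability $p_{j+1}/p_j$ and otherwise dies. A new particle of age $0$ appears with probability $p_0$. All these events are independent. The invariant law $\mu$ includes each age $j$ independently with probability $p_j$. It is carried by the countably many finite sets and charges each of them.

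Forwards in time, a particle may die at any step. Backwards in time, a particle of age $j$ is certain to persist for $j$ steps. This is the source of the asymmetry.

\begin{lemma}\label{lem:ageing}
The ageing chain $T$ has the following properties, for all integers $n,J\ge0$.
\begin{enumerate}
\item[(a)] $q(n)-\frac32\bar p(n)^2\le\gamma_T(n)\le q(n)$.
\item[(b)] $\bar p(n+J)-\frac32\bar p(J)^2\le\gamma_{T^*}(n)\le\bar p(n)$.
\item[(c)] $\gamma_{T^*}(n)\ge\frac25\bar p(n)$.
\item[(d)] If $(p_j)$ is strictly decreasing, then $T^*T$ and $TT^*$ satisfy WPIs.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\ge-n$ let $\xi_i=\one_{\{i\in X_0\}}$ and $\zeta_i=\one_{\{i+n\in X_n\}}$. These pairs are independent, since they concern different birth times. For $i<0$ we have $\xi_i=0$, and the pair contributes nothing to \eqref{eq:sum} in either direction. For $i\ge0$ we have $\zeta_i\le\xi_i$, with means $p_{i+n}$ and $p_i$. Thus $\E[\zeta_i\mid\xi_i]=\xi_i\,p_{i+n}/p_i$ and $\E[\xi_i\mid\zeta_i]\ge\zeta_i$. In particular
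\[
\mathcal V(\zeta_i\mid\xi_i)\le p_{i+n}^2/p_i,\qquad\mathcal V(\xi_i\mid\zeta_i)\le\Var(\zeta_i)\le p_{i+n},
\]
and \eqref{eq:sum} gives the upper bounds. The lower bound in (a) is \eqref{eq:union} with $B_i=\{1\}$ for $i\ge0$ and $B_i$ empty otherwise. For (b), exchange $\xi$ and $\zeta$ and use only the indices $i\ge J$.

For (c), let $h(x)=\one_{\{x\ne\emptyset\}}$, so that $\mu(h)\le1/4$. We have $T^{*n}h(x)=1$ whenever $x$ contains an age of at least $n$. This event has probability at least $\bar p(n)-\bar p(n)^2/2\ge\frac78\bar p(n)$. Hence $\Var_\mu(T^{*n}h)\ge\frac9{16}\cdot\frac78\,\bar p(n)$.

For (d), strict decrease gives $T(x,\emptyset)>0$ for all $x$. Hence $Q(x,\emptyset)>0$ for both $Q=T^*T$ and $Q=TT^*$. Splitting the sum below according to the size of $Q(x,\emptyset)$,
\[
\Var_\mu(f)\le\sum_x\mu(x)\big(f(x)-f(\emptyset)\big)^2\le s\,\mathcal E(Q,f)+\mu\{x:Q(x,\emptyset)<1/s\}\,\|f\|_{\mathrm{osc}}^2.\qedhere
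\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Theorem~\ref{thm:binomial}, applied to $T$ and to $T^*$.

Given $b>0$, take $p_j=ab\,(j+j_0)^{-a-1}$, with $j_0$ so large that $\bar p(0)\le1/4$. Then $\bar p(n)\sim bn^{-a}$. A Riemann sum gives
\[
n^aq(n)\longrightarrow ab\int_0^\infty\frac{x^{a+1}}{(1+x)^{2a+2}}\dif x=ab\,\frac{\Gamma(a+2)\Gamma(a)}{\Gamma(2a+2)}=\frac b{\kappa_a}.
\]
Call this ageing chain $T_b$. By Lemma~\ref{lem:ageing}(a), and (b) with $J=\lceil n^{2/3}\rceil$, it realizes $(c,c^*)=(b/\kappa_a,b)$. Its adjoint realizes $(b,b/\kappa_a)$. By Theorem~\ref{thm:tensor}, $T_b\otimes T_{b'}^*$ realizes $(b/\kappa_a+b',\,b+b'/\kappa_a)$. These pairs exhaust the stated range.
\end{proof}

Other choices of $(p_j)$ show that each part of Theorem~\ref{thm:upper} is sharp. The next two theorems are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:sharp}
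\begin{enumerate}
\item[(i)] For each $0<\theta<1$ there is an ageing chain with
\[
\log\gamma_T(n)\sim-n^\theta,\qquad\log\gamma_{T^*}(n)\sim-(n/\rho_\theta)^\theta.
\]
Consequently the factors $4$ and $\rho_\theta$ in Theorem~\ref{thm:upper} cannot be lowered, even if the conclusion is weakened by a multiplicative constant depending on $T$.
\item[(ii)] There are an ageing chain, for which $T^*T$ and $TT^*$ satisfy WPIs, and a sequence $\eps_N\to0$ with the following property. For every $M\ge1$ there is $C_M<\infty$ such that, for all large $N$,
\[
\tau_{T^*}(M\eps_N)\ge\big(\log_2\log_2(1/\eps_N)-C_M\big)\,\tau_T(\eps_N),\qquad0<\tau_T(\eps_N)<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:WPI}
Part (ii) is consistent with \eqref{eq:GRW}. Together they show that, for this chain, the bound $F(\eps_N)$ from \emph{any} WPI for $T^*T$ exceeds the true time $\tau_T(\eps_N)$ by a factor of at least $\frac12\log_2\log_2(1/\eps_N)-O(1)$. A method which always bounds both directions of time cannot be sharp for the faster one.
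\end{remark}

Up to constants, \eqref{eq:basic} is the only relation between the two rates.

\begin{theorem}\label{thm:range}
Let $u,v:\{0,1,\dots\}\to(0,1/4]$ be nonincreasing and tend to $0$. Suppose that
\[
\max\{u(m+n),v(m+n)\}\le\sqrt{u(m)v(n)}\qquad\text{for all }m,n\ge0.
\]
Then there is an irreducible kernel $T$ on a countable space such that, for all $n\ge0$,
\[
\tfrac15u(2n)\le\gamma_T(n)\le5u(\lfloor n/3\rfloor),\qquad\tfrac15v(2n)\le\gamma_{T^*}(n)\le5v(\lfloor n/3\rfloor).
\]
\end{theorem}

\section{Scan order in Metropolis-within-Gibbs samplers}\label{sec:mwg}
For $\Pi$-invariant kernels $A$ and $B$ we have $(BA)^{n+1}=B(AB)^nA$, and so
\begin{equation}\label{eq:cyclic}
\gamma_{BA}(n+1)\le\gamma_{AB}(n).
\end{equation}
Rotating a scan therefore shifts its rate by at most one step, which settles the case of two components. With three components, every scan is a rotation of $H_1H_2H_3$ or of its adjoint $H_3H_2H_1$. The bounds of Section~\ref{sec:comparison} thus compare all six scans. The next theorem, proved in Appendix~\ref{app}, shows that the component structure permits no improvement.

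\begin{theorem}\label{thm:universal}
Let $T$ be an irreducible positive recurrent kernel on a countable space. There is a three-component MwG sampler whose scans $P=G_3H_1H_2$ and $P'=G_3H_2H_1$ satisfy, for all $n\ge2$,
\[
\gamma_T(n)\le\gamma_P(n)\le\gamma_T(n-1),\qquad\gamma_{T^*}(n)\le\gamma_{P'}(n)\le\gamma_{T^*}(n-1).
\]
Here $G_3$ is an exact Gibbs update. The updates $H_1,H_2$ are $\Pi$-preserving involutions, that is, Metropolis moves with a deterministic proposal which is always accepted.
\end{theorem}

\begin{corollary}
Let $P$ and $P'$ range over pairs of scans of a three-component MwG sampler.
\begin{enumerate}
\item[(i)] Among pairs with $\gamma_P(n)\sim cn^{-a}$ and $\gamma_{P'}(n)\sim c'n^{-a}$, the possible values of $c'/c$ form exactly the interval $[\kappa_a^{-1},\kappa_a]$.
\item[(ii)] For $0<\eps<1/4$, $\tau_{P'}(2\eps)\le\lceil\log_2\log_2(1/\eps)\rceil\,\tau_P(\eps)+1$. Some pair satisfies the lower bound of Theorem~\ref{thm:sharp}(ii), with $(P,P')$ in place of $(T,T^*)$.
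\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from \eqref{eq:cyclic} and Theorems~\ref{thm:main} and~\ref{thm:upper}(iii). For sharpness, apply Theorem~\ref{thm:universal} to the chains of Theorems~\ref{thm:main} and~\ref{thm:sharp}(ii). In the second case, \eqref{eq:times} below gives $\tau_P(\eps_N)\le N!+1$ and $\tau_{P'}(M\eps_N)>(N-d)N!\ge(N-d-1)(N!+1)$.
\end{proof}

\begin{proposition}
There is a four-component MwG sampler for which one scan gives an exact sample after two sweeps, while another scan does not converge.
\end{proposition}
\begin{proof}
Let $\Pi$ be uniform on $(\mathbb Z/3\mathbb Z)^4$. For $i=1,2$ let $H_i$ replace $x_i$ by $x_3+x_4-x_i$. The scan $G_3G_4H_1H_2$ preserves the event $\{x_1=x_2\}$, so it does not converge.

The scan $G_3H_1G_4H_2$ sends $x$ to $(\xi+x_4-x_1,\ \xi+\xi'-x_2,\ \xi,\ \xi')$, where $\xi,\xi'$ are independent and uniform. This depends on $x$ only through the pair $(x_4-x_1,x_2)$. The new value of that pair is $(\xi'-\xi,\,\xi'+\xi)-(x_4-x_1,x_2)$, which is uniform for every $x$. So the law after two sweeps does not depend on $x$, and by invariance it equals $\Pi$.
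\end{proof}

\begin{remark}
The samplers constructed here are artificial, and their involutive updates are not positive. The upper bounds for three components apply in particular to positive updates, the class considered in \cite{GRW}. We make no claim that they are sharp within that class.
\end{remark}

\appendix
\section{Technical proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:example}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Take $p_j=\delta\exp(-(j/\rho_\theta)^\theta)$, with $\delta$ so small that $\bar p(0)\le1/4$. Lemma~\ref{lem:ageing}(b) and (c) give $\log\gamma_{T^*}(n)\sim-(n/\rho_\theta)^\theta$.

The derivative of $x\mapsto2(1+x)^\theta-x^\theta$ changes sign once on $(0,\infty)$, from negative to positive, at $x=z/(1-z)$. By \eqref{eq:z} the minimum value is $(2-z^\theta)(1-z)^{-\theta}=\rho_\theta^{\,\theta}$. Thus $2(j+n)^\theta-j^\theta$ is at least $(\rho_\theta n)^\theta$, and it is clearly also at least $j^\theta$. Taking a convex combination of these two bounds, for any $0<\eta<1$ we obtain
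\[
\gamma_T(n)\le q(n)\le\delta\,e^{-(1-\eta)n^\theta}\sum_{j\ge0}e^{-\eta(j/\rho_\theta)^\theta}.
\]
Conversely, \eqref{eq:basic} gives $\gamma_T(n)\ge\gamma_{T^*}(n+j)^2/\gamma_{T^*}(j)$. With $j=\lfloor nz/(1-z)\rfloor$ the right side is $\exp(-(1+o(1))n^\theta)$. Hence $\log\gamma_T(n)\sim-n^\theta$.

Given $0<\rho<\rho_\theta$, choose $b\in((\rho/\rho_\theta)^\theta,1)$. Then $\gamma_T(t)\le\psi(t):=Ce^{-bt^\theta}$ for some $C$ and all $t>0$, while $\gamma_{T^*}(t)/\psi(t/\rho)\to\infty$. So $\rho_\theta$ is optimal. Since $\rho_\theta\to4$ as $\theta\to0$, so is $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $\delta_N=2^{-2^{N+1}}$, so that $\delta_{N+1}=\delta_N^2$ and $\sum_{i\ge N}\delta_i\le2\delta_N$. For $N\ge3$ define
\[
w_{N,N-d}=\delta_N\,2^{2^d-d}\quad(0\le d\le N),\qquad
p^{(N)}_j=\begin{cases}w_{N,\lfloor j/N!\rfloor}/N!,&j<(N+1)!,\\0,&j\ge(N+1)!.\end{cases}
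\]
Each layer $p^{(N)}$ is nonincreasing, because $2^d-d$ is nondecreasing on the integers $d\ge0$. Its total mass is at most $(N+1)w_{N,0}=(N+1)2^{-N}\delta_{N-1}\le\delta_{N-1}$. Add one more layer $p^{(0)}_j=\delta_{j+1}$, and let $p=p^{(0)}+\sum_{N\ge3}p^{(N)}$. Then $p$ is strictly decreasing and $\bar p(0)\le2\delta_1+2\delta_2<1/4$. The WPIs follow from Lemma~\ref{lem:ageing}(d).

By Cauchy--Schwarz, $(\sum_ia_i)^2/\sum_ib_i\le\sum_ia_i^2/b_i$, with $0/0=0$. So $q(N!)$ is at most the sum of the same quantity over the layers. We bound these in turn.
\begin{itemize}
\item Layers $3\le i<N$ vanish on $j\ge N!$ and contribute nothing.
\item Layers $i>N$ contribute at most their total mass, which is at most $2\delta_N$.
\item Layer $0$ contributes at most $\sum_{j\ge N!}\delta_{j+1}\le\delta_N$.
\item Layer $N$ contributes $\sum_{d=1}^Nw_{N,N-d+1}^2/w_{N,N-d}=\delta_N\sum_{d=1}^N2^{2-d}\le4\delta_N$.
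\end{itemize}
Thus $\gamma_T(N!)\le\eps_N:=7\delta_N$.

Given $M$, fix $d$ with $\frac25\,2^{2^d-d}>7M$. For $N\ge\max\{d,3\}$, Lemma~\ref{lem:ageing}(c) gives $\gamma_{T^*}((N-d)N!)\ge\frac25w_{N,N-d}>M\eps_N$. Therefore
\begin{equation}\label{eq:times}
\tau_T(\eps_N)\le N!,\qquad\tau_{T^*}(M\eps_N)>(N-d)\,N!.
\end{equation}
Since $\log_2\log_2(1/\eps_N)\le N+1$, the claim holds with $C_M=d+1$. Finally, $\tau_T(\eps_N)>0$ as soon as $\eps_N<\gamma_T(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $w_\ell=v(\ell-1)-v(\ell)$ for $\ell\ge1$, and put $p_j=\sum_{\ell>j}w_\ell/\ell$. This sequence is positive and nonincreasing, and
\[
\bar p(n)=\sum_{\ell>n}w_\ell\Big(1-\frac n\ell\Big)=\int_0^1v(\lfloor n/y\rfloor)\dif y.
\]
Hence $\frac12v(2n)\le\bar p(n)\le v(n)$. By Lemma~\ref{lem:ageing}, the corresponding ageing chain $T_1$ satisfies
\begin{equation}\label{eq:T1}
\tfrac15v(2n)\le\gamma_{T_1^*}(n)\le v(n).
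\end{equation}

We claim that $q(3m)\le4u(m)$ for all $m\ge0$. For $m=0$ we have $q(0)=v(0)\le u(0)$, by the hypothesis at $m=n=0$. Let $m\ge1$. Since $\lfloor(j+m)/y\rfloor\ge\lfloor j/y\rfloor+m$, the hypothesis and Jensen's inequality give $\bar p(j+m)\le\sqrt{u(m)\bar p(j)}$. So $x_j:=\bar p(j)/u(m)$ satisfies $x_{j+m}\le\sqrt{x_j}$. Let $j_0$ be the first index with $x_{j_0}<4$. For $j<j_0$, monotonicity of $p$ gives
\[
mp_j\ge\bar p(j)-\bar p(j+m)\ge\tfrac12u(m)x_j,\qquad mp_{j+3m}\le\bar p(j+2m)\le u(m)x_j^{1/4}.
\]
Therefore $p_{j+3m}^2/p_j\le2u(m)x_j^{-1/2}/m$. Read the indices $j<j_0$ in one residue class modulo $m$ from largest to smallest. The values $x_j$ are then at least $4,16,256,\dots$, so the sum of $x_j^{-1/2}$ over the class is at most $1$. The indices $j<j_0$ thus contribute at most $2u(m)$ to $q(3m)$. The remaining indices contribute at most $\sum_{j\ge j_0}p_{j+3m}\le\bar p(j_0+m)\le2u(m)$. This proves the claim, and so
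\begin{equation}\label{eq:T1forward}
\gamma_{T_1}(n)\le4u(\lfloor n/3\rfloor).
\end{equation}

The hypothesis is symmetric in $u$ and $v$. Hence there is also a chain $T_2$ satisfying \eqref{eq:T1} and \eqref{eq:T1forward} with $u$ and $v$ exchanged. By \eqref{eq:sum}, $T=T_1\otimes T_2^*$ has the required rates.
\end{proof}

\subsection{Proof for Section~\ref{sec:mwg}}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The state of $T$ will be encoded in the sum of the first two coordinates. The third coordinate will specify a closed path, along which $H_1H_2$ advances by one step.

\emph{Step 1: a periodic stationary sequence.}
Let $\mathbb G=\{0,1\}^{\mathbb N}$ with coordinatewise addition modulo $2$, and let $\nu$ be its uniform measure. Choose a Borel map $\phi:\mathbb G\to\mathsf E$ sending $\nu$ to $\mu$. For $z\in\mathsf E$ let $\nu_z=\nu(\cdot\mid\phi=z)$. These measures have no atoms.

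Fix $o\in\mathsf E$. An excursion is a path $e=(e_0,\dots,e_\ell)$, $\ell\ge1$, which visits $o$ exactly at its two endpoints. Draw a pair $(e,r)$ with $0\le r<\ell$, giving it probability $\mu(o)\prod_{i=1}^\ell T(e_{i-1},e_i)$. The expected number of transitions from $z$ to $z'$ in an excursion of the chain is $\mu(z)T(z,z')/\mu(o)$; see \cite[Section 1.7]{Norris}. So these probabilities sum to $1$, and $(e_r,e_{r+1})$ has law $\mu(z)T(z,z')$.

Given $(e,r)$, draw $U_0,\dots,U_{2\ell-1}$ independently, with $U_k\sim\nu_z$ for $z=e_{(r+k)\bmod\ell}$. Extend them periodically to $U=(U_k)_{k\in\mathbb Z}$. Since $r$ is uniform given $e$, the sequence $U$ is stationary. Moreover
\begin{equation}\label{eq:U}
(U_0,U_1)\sim\sum_{z,z'}\mu(z)T(z,z')\,\nu_z\otimes\nu_{z'},
\end{equation}
and in particular $U_0\sim\nu$.

\emph{Step 2: two involutions.}
Let $V$ be a copy of $U$ and let $A\sim\nu$, all three independent. Put $\omega=(A,U,V)\in\Omega:=\mathbb G\times\mathbb G^{\mathbb Z}\times\mathbb G^{\mathbb Z}$. With $(\vartheta U)_k=U_{k+1}$, define
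\[
R_1\omega=(A+U_0+V_0,\ V,\ U),\qquad R_2\omega=(A,\ \vartheta V,\ \vartheta^{-1}U).
\]
Both maps are involutions and preserve the law of $\omega$. Set $x_1=A$ and $x_2=A+U_0$. Then $R_1$ fixes $x_2$, and $R_2$ fixes $x_1$. For $R=R_2\circ R_1$ and $k\ge0$,
\begin{equation}\label{eq:R}
R^k\omega=\Big(A+\sum_{i=0}^{k-1}(U_i+V_{-i}),\ \vartheta^kU,\ \vartheta^{-k}V\Big).
\end{equation}
If $k$ is twice a common period of $U$ and $V$, then $R^k\omega=\omega$. So the orbit of $\omega$ under the group generated by $R_1,R_2$ is finite. It consists of the points $R^k\omega$ and $R^kR_1\omega$, $k\ge0$. Let $x_3\in\Omega$ be the least point of the orbit in a fixed Borel linear order on $\Omega$. Both involutions fix $x_3$.

\emph{Step 3: the three coordinates determine $\omega$.}
We show that, almost surely, no other point of the orbit has the same $(x_1,x_2)$ as $\omega$. For $R^kR_1\omega$ this would require $V_k=U_0$, which has probability $0$. For $R^k\omega$ it would require the sum in \eqref{eq:R} to vanish. Condition on the two pairs $(e,r)$ used for $U$ and $V$. The variables drawn in Step 1 are then independent and atomless. So the sum is almost surely nonzero unless each of them appears in it an even number of times. In that case $k$ is a multiple of both periods, since otherwise two of the multiplicities would differ by one. Then $R^k\omega=\omega$.

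The group is countable and preserves the law of $\omega$, so almost surely the same holds at every point of the orbit. Thus $\omega\mapsto(x_1,x_2,x_3)$ is injective on an invariant Borel set of full measure, and it is a Borel isomorphism onto its image. Let $\Pi$ be the law of $(x_1,x_2,x_3)$ on $\mathbb G\times\mathbb G\times\Omega$. For $i=1,2$ let $H_i$ be the deterministic kernel induced by $R_i$ on the image, and the identity elsewhere. It changes only $x_i$. It is $\Pi$-reversible because it is a measure-preserving involution.

\emph{Step 4: the rates.}
Let $Z=\phi(x_1+x_2)=\phi(U_0)$. Define the isometry $\iota:\mathrm L^2(\mu)\to\mathrm L^2(\Pi)$ by $\iota g=g(Z)$, so that $\iota^*f(z)=\E[f\mid Z=z]$. Write $G_3f=\E[f\mid A,U_0]=:\bar f(A,U_0)$. The variable $V_0$ is uniform and independent of $(A,U)$. Hence \eqref{eq:U} and \eqref{eq:R} give
\[
PG_3f=\E\big[\bar f(A+U_0+V_0,\,U_1)\bigm|A,U_0\big]=\sum_{z'}T(Z,z')\,(\nu\otimes\nu_{z'})(\bar f)=\iota T\iota^*f.
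\]
The last equality holds because $(A,U_0)$ has law $\nu\otimes\nu_{z'}$ given $Z=z'$. Using $G_3\iota=\iota$, $\iota^*\iota=I$ and $G_3P=P$, we deduce
\[
P^n\iota=\iota T^n,\qquad P^n=\iota T^{n-1}\iota^*P\qquad(n\ge2).
\]
Both $\iota$ and $\iota^*P$ map $[0,1]$-valued functions to $[0,1]$-valued functions. The first identity therefore gives $\gamma_T(n)\le\gamma_P(n)$, and the second gives $\gamma_P(n)\le\gamma_T(n-1)$. Finally $P'G_3=(PG_3)^*=\iota T^*\iota^*$, so the same argument applies to $P'$ and $T^*$.
\end{proof}

\end{document}
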